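\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence of backpropagation with momentum and skip connections, without smoothness or bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider backpropagation with momentum and a constant learning rate on networks whose connections form a directed acyclic graph (DAG). Agarwal, Klobusicky, and Schonfeld proved convergence to a stationary point, assuming a smooth activation, bounded weights, and finitely many stationary points. We remove all three assumptions when a skip connection joins the input to the output and the inputs are linearly independent or, for classification, linearly separable. From every initialization, the weights then converge geometrically to a point of zero error, with an exponent independent of depth and width. ReLU is allowed. For an arbitrary DAG, arbitrary inputs, and almost all targets, we show that geometric convergence sets in once the error is small, even if the error is not differentiable at the limit. For smooth networks with arbitrary data, we also prove the original theorem under weaker hypotheses.
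\end{abstract}

\section{Introduction}

Many deep networks in current use have skip connections, through which a node passes its output to layers beyond the next one \cite{he,huang}. The general architecture of this kind is a directed acyclic graph (DAG). Such networks are usually trained by backpropagation with momentum, and their activation function often has a corner, as does the rectified linear unit (ReLU) $t\mapsto\max(t,0)$. This paper concerns the convergence of the weights when the learning rate is held constant.

For an adaptive choice of momentum, convergence was proved by Zhang et al.\ \cite{zhang} with no hidden layer, by Wu et al.\ \cite{wu} with one, and by Agarwal, Klobusicky, and Schonfeld \cite{aks} for every DAG. The theorem of \cite{aks} has three hypotheses: the activation and its first two derivatives are bounded, the weights stay bounded, and the error has finitely many stationary points. It gives convergence to a stationary point, with no rate.

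Later work addresses each hypothesis. For analytic activations, the \L ojasiewicz inequality replaces the third \cite{absil}. Ibragimov and Jentzen \cite{ibragimov} treat many momentum methods in this way, still assuming bounded weights, and Josz, Lai, and Li \cite{jll} assume instead that gradient flow trajectories are bounded. Boundedness can fail \cite{kranz}. Mu and Klabjan \cite{mu} avoid it for smooth activations by reducing the learning rate as the weights grow, and bound the smallest gradient encountered. Convergence to zero error is known from suitable initial weights for wide networks \cite{allenzhu,nguyen} and for very deep networks with skip connections \cite{emww}. Chatterjee \cite{chatterjee} proves it at any width for linearly independent inputs, with $C^2$ increasing activations and a special initialization. For arbitrary initial weights, Sontag and Sussmann \cite{sontag} showed that gradient flow without hidden layers classifies separable data. Shamir \cite{shamir} showed that with a skip connection to the output, projected stochastic gradient descent does as well on average as a linear predictor.

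Less is known once smoothness is dropped. With vanishing learning rates, bounded iterates accumulate at generalized stationary points \cite{ddkl,bolte}. With a constant rate, the general theory places them only in a neighborhood of such points \cite{joszlai}. Geometric convergence of subgradient methods is known for sharp weakly convex functions \cite{ddmp}, but the error of a ReLU network is in general not weakly convex. Chatterjee remarks that a nonsmooth version of his criterion for gradient descent would need additional machinery \cite[Section 1.2]{chatterjee}.

We prove three theorems. Theorem \ref{general} covers any DAG, any inputs, piecewise smooth activations, and almost all targets. It shows that the weights converge geometrically once the error is small, and that convergence of the flow to zero error carries over to backpropagation with a small constant learning rate. A nonsmooth form of Chatterjee's criterion for networks follows. Theorem \ref{global} removes all three hypotheses of \cite{aks} for networks with a skip connection from input to output, under a condition on the inputs which we show to be necessary. It gives a global minimum from every initialization, with an explicit exponent. Both theorems also cover heavy-ball momentum with mini-batches. Theorem \ref{smooth}, which uses more standard tools, allows a positive limiting error and contains the theorem of \cite{aks}.

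The key step is Theorem \ref{rescale}. At a corner, one iteration can increase the error however small the learning rate, so the usual descent inequality is not available. We instead divide all increments by the size of the residual and pass to a limit over many iterations. The chain rule is restored in this limit, whatever the scale. Related ideas are the rescaling at infinity of Borkar and Meyn \cite{borkar} and the chain rule along a fixed curve of \cite{ddkl,bolte}.

\section{Architecture for a network with skip connections and piecewise smooth activations}

This section describes the network and the two update rules, and then states the results. Examples follow in Section \ref{examples}, and the proofs are in Section \ref{proofs}.

\subsection{DAG architecture and update rules}

The nodes are arranged in layers $0,\dots,L$, with $l_j$ nodes in layer $j$. For $i<j$, the matrix $v_{(i,j)}$ holds the weights from layer $i$ to layer $j$. Any edge may be absent, in which case its weight is fixed at zero. The remaining weights form a vector $v\in\R^N$. The $J$ inputs are the rows of a matrix $X\in\R^{J\times l_0}$. Node inputs and outputs are the $J\times l_j$ matrices
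\begin{equation}\label{forward}
H_0=X,\qquad S_j=\sum_{i<j}H_iv_{(i,j)},\qquad H_j=g(S_j)\quad(0<j<L),
\end{equation}
and the network output is $y=H_L=f(S_L)$. The activations act entrywise; in \cite{aks}, $f=g$. Matrices carry the Frobenius norm and inner product, and $\circ$ is the entrywise product.

Let $d\in\R^{J\times l_L}$ be the matrix of targets. An entry of $d$ is either \emph{exact}, with residual $y-d$, or \emph{one-sided}, with residual $\min(y-d,0)$ or $\max(y-d,0)$. One-sided targets are used for classification, where overshooting is not penalized \cite{sontag}. In \cite{aks} all targets are exact. The matrix $r=r(v)$ of residuals lies in the cone $\cC$ which is the corresponding product of copies of $\R$, $(-\infty,0]$, and $[0,\infty)$. The error is
\begin{equation}
E(v)=\|r(v)\|^2/2 .
\end{equation}

A continuous function on $\R$ is \emph{piecewise $C^1$} if finitely many \emph{break points} divide $\R$ into intervals on each of which it agrees with a function in $C^1(\R)$. Piecewise $C^\infty$ is defined likewise. A \emph{slope} at $t$ is any number in the closed interval between the two one-sided derivatives at $t$. Given a matrix $\gamma_j$ of slopes at $S_j$ for each $j$, formal differentiation of (\ref{forward}) in a direction $\xi\in\R^N$ gives
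\begin{equation}\label{formal}
\delta H_0=0,\qquad \delta S_j=\sum_{i<j}\big(\delta H_i\,v_{(i,j)}+H_i\,\xi_{(i,j)}\big),\qquad \delta H_j=\gamma_j\circ\delta S_j .
\end{equation}
This defines a linear map $A\xi=\delta H_L$. Let $\cA(v)$ be the convex hull of these maps over all choices of slopes. At iteration $k$, backpropagation makes any one choice of slopes, giving a map $A^k$, and returns $q^k=(A^k)^Tr^k$. For $C^1$ activations, $q^k=\nabla E(v^k)$.

Write $\Delta v^k=v^k-v^{k-1}$, start from $\Delta v^0=0$, and let $\eta>0$ be the learning rate. For the \emph{adaptive rule} of \cite{zhang,wu,aks}, fix $s\in[0,1]$ and any partition of the weights into blocks, such as single weights or the matrices $v_{(i,j)}$. Each block $b$ is updated by
\begin{equation}\label{adaptive}
\Delta v_b^{k+1}=s\eta\,\|q_b^k\|\frac{\Delta v_b^k}{\|\Delta v_b^k\|}-\eta q_b^k,
\end{equation}
where the first term is omitted if $\Delta v_b^k=0$. For the \emph{heavy-ball rule}, fix $\beta\in[0,1)$ and group the iterations into epochs of length $m\ge1$. In each epoch the samples are partitioned into $m$ batches in an arbitrary way. With $P^k$ the projection onto the rows in the current batch,
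\begin{equation}\label{heavy}
\Delta v^{k+1}=\beta\Delta v^k-\eta(A^k)^TP^kr^k .
\end{equation}
We set $\kappa=1+s$ for (\ref{adaptive}) and $\kappa=1/(m(1-\beta))$ for (\ref{heavy}).

\subsection{Convergence of backpropagation}

The following assumption is in force throughout.

\begin{hyp}\label{standing}
The activations $f$ and $g$ are piecewise $C^1$. If rule (\ref{adaptive}) is used and they are not both $C^1$, then $s$ is a second small parameter: each condition $\eta\le\eta_0$ is to be read as $\max(\eta,s)\le\eta_0$.
\end{hyp}

Thus every $\beta\in[0,1)$ is allowed for ReLU, and every $s\in[0,1]$ is allowed for $C^1$ activations.

For a zero $v$ of $E$, put
\begin{equation}\label{mudef}
\mu(v)=\min\big\{\|A^T\lambda\|:\ A\in\cA(v),\ \lambda\in\cC,\ \|\lambda\|=1,\ \lambda\circ(y(v)-d)=0\big\},
\end{equation}
with $\min\emptyset=\infty$. The zero is \emph{regular} if $\mu(v)>0$. A \emph{flow line} is a locally Lipschitz curve $v:[0,\infty)\to\R^N$ such that, for almost every $t$,
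\begin{equation}\label{flow}
v'=-A^Tr(v)\ \text{ for some }A\in\cA(v),\qquad \frac{d}{dt}E(v)=-\|v'\|^2 .
\end{equation}
For $C^1$ activations this is gradient flow. The conclusion we seek is that the weights converge to a zero $v^\infty$ of $E$, with
\begin{equation}\label{conclusion}
\|v^k-v^\infty\|+\|r^k\|\le Ce^{-c\kappa\eta(k-k_0)}\qquad\text{for all }k\ge k_0 .
\end{equation}

\begin{theorem}\label{general}
Let the DAG and the inputs be arbitrary.
\begin{enumerate}
\item If $f$ and $g$ are piecewise $C^\infty$, then for Lebesgue almost every $d$, every zero of $E$ is regular.
\item Suppose the zeros with $\|v\|\le R$ are regular. There are $\eps,\eta_0,c,C>0$ such that (\ref{conclusion}) holds whenever $\eta\le\eta_0$, $\|v^k\|\le R$ for $k\le k_0$, and $E(v^{k_0})\le\eps$.
\item Suppose every flow line starting in a compact set $\cK$ is bounded and has a regular zero as a cluster point. There are $\eta_0,c,C>0$ such that (\ref{conclusion}) holds with $k_0=0$ whenever $\eta\le\eta_0$ and $v^0\in\cK$.
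\end{enumerate}
\end{theorem}

\begin{corollary}\label{criterion}
Let $B$ be the closed ball of radius $R$ about $v^0$, and suppose the zeros in $B$ are regular. If
\[
\|A^Tr(v)\|\ge\mu\|r(v)\|\quad\text{for all }v\in B,\ A\in\cA(v),\qquad\text{and}\qquad\|r(v^0)\|<\mu R,
\]
then (\ref{conclusion}) holds with $k_0=0$ for some $c,C>0$ and all small $\eta$.
\end{corollary}

For smooth networks, the displayed conditions are the criterion of \cite{chatterjee}, with the same constant. To obtain convergence from all initial weights, we use a skip connection.

\begin{hyp}\label{skip}
\hspace{0.5em}
\begin{enumerate}
\item All edges from layer $0$ to layer $L$ are present, and
\[
\sigma=\min\{\|X^T\lambda\|:\lambda\in\cC,\ \|\lambda\|=1\}>0 .
\]
\item All slopes of $f$ are positive, and the entries of $d$ lie in the range of $f$.
\item Either $g$ is bounded, or $g(at)=ag(t)$ for all $a>0$, or $f(\R)=\R$.
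\end{enumerate}
\end{hyp}

These conditions can be checked before training. For exact targets, $\sigma>0$ means that the inputs are linearly independent. For one-sided targets it means, by Gordan's alternative, that for each output node the two classes are strictly separated by a hyperplane through the origin; the number $J$ of samples is then unrestricted. Let $\gamma_*>0$ be the least slope of $f$ at an entry of $f^{-1}(d)$.

\begin{theorem}\label{global}
Under Assumption \ref{skip}, let $\cK\subset\R^N$ be any compact set and let $0<c<\sigma^2\gamma_*^2$. There are $\eta_0,C>0$ such that for all $\eta\le\eta_0$ and $v^0\in\cK$, the weights converge to a point $v^\infty$ with $E(v^\infty)=0$, and
\begin{equation}
\|v^k-v^\infty\|+\|r^k\|\le Ce^{-c\kappa\eta k},\qquad k=0,1,2,\dots.
\end{equation}
\end{theorem}

\begin{remark}
The range of $c$ does not depend on the hidden layers, on $g$, or on $\cK$. Momentum multiplies the exponent by $1+s$ or by $1/(1-\beta)$. The constants $\eta_0$ and $C$ do depend on the network and on $\cK$. They come from a compactness argument and are not explicit.
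\end{remark}

A positive limiting error requires smoothness, as Section \ref{corners} shows. In that case we use the \L ojasiewicz inequality (see \cite{absil}).

\begin{lemma}\label{loj}
If $E$ is real analytic near $v^*$, there are $\theta\in(0,1)$ and $C>0$ such that $|E(v)-E(v^*)|^\theta\le C\|\nabla E(v)\|$ in a neighborhood of $v^*$.
\end{lemma}

\begin{theorem}\label{smooth}
Let the DAG and the inputs be arbitrary, and let the targets be exact. Suppose that $f,g\in C^2$ are bounded together with their first two derivatives. For each $R$ there is $\Lambda>0$ with the following property. If rule (\ref{adaptive}) is used with $s\in[0,1]$ and
\begin{equation}\label{steprange}
\eta<\frac{2}{(1+s)\Lambda},
\end{equation}
and if $\|v^k_{(i,j)}\|\le R$ for all $k$ and all $1\le i<j\le L$, then $E(v^k)$ is nonincreasing and $\sum_k\|q^k\|^2<\infty$. Any cluster point $v^*$ of the weights is stationary. If $f$ and $g$ are real analytic, or if $v^*$ is an isolated stationary point, then $v^k\to v^*$.
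\end{theorem}

\begin{remark}
The theorem of \cite{aks} requires $\eta<(1-s)/(C(1+s^2))$, which tends to zero as $s\to1$. Condition (\ref{steprange}) admits every $\eta<1/\Lambda$, even for $s=1$. No bound is placed on the weights leaving the input layer.
\end{remark}

\section{Examples}\label{examples}

\subsection{The effect of corners}\label{corners}

Take $J=1$, input $1$, $g(t)=|t|$, and $f(t)=t$, with one hidden node and a skip connection, so that $y=u+a|w|$. Assumption \ref{skip} holds. Suppose that $0<\eta r<1$, $a=2$, and $w=\eta r/2$. One iteration without momentum gives
\[
u\mapsto u-\eta r,\qquad w\mapsto-3\eta r/2,\qquad a\mapsto2-\eta^2r^2/2,
\]
and increases $r$ by $\eta r-\frac34(\eta r)^3>0$. So for every $\eta$, the error can increase at points arbitrarily close to a regular zero.

Next take the network $y=|w|$ with an exact target $d<0$. Without momentum, every step from a point $w\ne0$ has length at least $\eta|d|$. For $\eta<1$, only countably many initial weights ever reach $0$, and all others fail to converge. Theorem \ref{general} therefore cannot be extended to positive limiting errors.

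\subsection{The role of the architecture and the data}

Part (1) of Assumption \ref{skip} cannot be omitted. Suppose $g(0)=0$, as for $\tanh$ or ReLU, and start from $v^0=0$. By (\ref{formal}), only $v_{(0,L)}$ ever changes, so $S_L=Xv_{(0,L)}$ at all times. Without the skip connection nothing moves. If $\sigma=0$, choose a unit $\lambda\in\cC$ with $X^T\lambda=0$ and set $d=f(-\lambda)$. Then $\langle\lambda,S_L-f^{-1}(d)\rangle=1$ at every iteration. Some entry contributes at least $1/(Jl_L)$ to this sum, and its residual is bounded away from zero because $f$ is strictly increasing. Thus $\sigma>0$ is necessary for the error to tend to zero for all targets and all initial weights.

The range of $c$ in Theorem \ref{global} cannot be extended past $\sigma^2\gamma_*^2$. With $L=1$, $f(t)=t$, exact targets, and no momentum, $r^{k+1}=(I-\eta XX^T)r^k$, and the slowest mode decays like $(1-\eta\sigma^2)^k$.

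The CrossEncoders of \cite{aks} have no edge from input to output, so they fall under Theorems \ref{general} and \ref{smooth}. One of them is trained on $350$ images in $\R^{4096}$. Adding a vector orthogonal to all the inputs to a column of $v_{(0,1)}$ leaves $E$ unchanged, so the set of stationary points is empty or infinite. The theorem of \cite{aks} thus cannot give convergence of the weights for this network, while Theorem \ref{smooth} gives it for sigmoid activations and bounded weights.

\section{Proof of Convergence}\label{proofs}

\subsection{Notation and conventions}

A \emph{run} is a sequence which obeys (\ref{adaptive}) or (\ref{heavy}), with arbitrary $v^0$ and $\Delta v^0$, beginning anywhere in an epoch. A tail of a run is again a run. We write
\[
h=\kappa\eta,\qquad \rho^k=\|r^k\|+\|\Delta v^k\|/\eta .
\]
To prove (\ref{conclusion}) it suffices to show $\rho^k\le Ce^{-ch(k-k_0)}$ for $k\ge k_0$, because then $\sum_{j>k}\|\Delta v^j\|\le (C/c\kappa)\,e^{-ch(k-k_0)}$.

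For rule (\ref{adaptive}) we set $\beta=0$, $m=1$, and $P^k=I$, with $0^0=1$. When $s$ is a small parameter as in Assumption \ref{standing}, smallness conditions on $\eta$ apply also to $s$, and $\eta_n\to0$ includes $s_n\to0$. The letter $C$ denotes constants which may change from line to line.

Two properties of $\cA(v)$ follow from (\ref{formal}). First, it is compact, convex, locally bounded, and upper semicontinuous in $v$. This holds because $A$ is a polynomial in the weights, node outputs, and slopes, and a limit of slopes at points $t_n\to t$ is a slope at $t$. Second, slopes are chosen separately for each sample. Hence, if $A^p\xi$ denotes row $p$ of $A\xi$, then $\cA(v)$ is the product over $p$ of compact convex sets $\cA^p(v)$ of such maps.

\subsection{Limits of node output increments}

We begin with bounds which do not use descent.

\begin{lemma}\label{apriori}
For each closed ball $B$ there are $\Gamma\ge1$ and $C$ such that every run with $v^0,\dots,v^k\in B$ satisfies
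\begin{align}
&\frac{\|\Delta v^{k+1}\|}{\eta}\le\beta^{k+1}\frac{\|\Delta v^0\|}{\eta}+\Gamma\sum_{j=0}^k(1-\beta)\beta^{k-j}\|r^j\|,\label{memory}\\
&\|r^k\|\le e^{\Gamma^2\eta k}\rho^0,\qquad\|\Delta v^{k+1}\|\le\Gamma\eta\, e^{\Gamma^2\eta k}\rho^0,\label{growth}\\
&\rho^k\le C(\|r^k\|+\eta)\qquad\text{if }\Delta v^0=0.\label{rest}
\end{align}
\end{lemma}

\begin{proof}
Let $a$ bound both the Lipschitz constant of $r$ on $B$ and the norms of the maps in $\cA(v)$ for $v\in B$. Put $\Gamma=\max(1,2a/(1-\beta))$. Either rule gives
\[
\|\Delta v^{j+1}\|\le\beta\|\Delta v^j\|+(1-\beta)\Gamma\eta\|r^j\|,
\]
and (\ref{memory}) follows by iteration. Let $R_j=\max(\rho^0,\|r^0\|,\dots,\|r^j\|)$. By (\ref{memory}), $\|\Delta v^{j+1}\|\le\Gamma\eta R_j$ for $j\le k$. Hence $R_{j+1}\le(1+\Gamma^2\eta)R_j$ for $j<k$, which proves (\ref{growth}). If $\Delta v^0=0$, then (\ref{memory}) gives $\|\Delta v^j\|\le C\eta$, since $r$ is bounded on $B$. Thus $\|r^j\|\le\|r^k\|+C\eta(k-j)$. Inserting this in (\ref{memory}), with $k-1$ in place of $k$, proves (\ref{rest}).
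\end{proof}

The next theorem is the main technical result. Its essential feature is that the scale $\eps_n$ may tend to zero at any speed relative to $\eta_n$.

\begin{theorem}\label{rescale}
Fix $T>0$. Consider runs $(v_n^k)_k$ with learning rates $\eta_n\to0$ which remain in a fixed ball for $k\le\lceil T/h_n\rceil$. Let $\eps_n$ be a bounded sequence of positive numbers with $\rho_n^0\le\eps_n$, and let $v_n(t)$ be the piecewise linear curve with $v_n(kh_n)=v_n^k$. Along a subsequence, uniformly on $[0,T]$,
\[
v_n\to v,\qquad \xi_n:=\frac{v_n-v_n(0)}{\eps_n}\to\xi,\qquad\lambda_n:=\frac{r(v_n)}{\eps_n}\to\lambda .
\]
The limits are Lipschitz, and for almost every $t$ there is $A(t)\in\cA(v(t))$ with
\begin{equation}\label{limit}
\xi'=-A^T\lambda,\qquad\frac{d}{dt}\frac{\|\lambda\|^2}2=-\|\xi'\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{growth}), $v_n$ is $C\eps_n$-Lipschitz. The curves $\xi_n$, $\lambda_n$, and
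\[
\hat S_{j,n}=\frac{S_j(v_n)-S_j(v_n(0))}{\eps_n},\qquad\hat H_{j,n}=\frac{H_j(v_n)-H_j(v_n(0))}{\eps_n}
\]
are therefore uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they and $v_n$ converge uniformly, and call the last two limits $\hat S_j$ and $\hat H_j$. The derivatives then converge weak-$*$ in $L^\infty$. Let $\gamma_{j,n}(t)$, $A_n(t)$, and $P_n(t)$ be the slopes, the linear map, and the projection used in iteration $k=\lfloor t/h_n\rfloor$.

There are four steps: (1) a recurrence for the limiting increments, (2) a comparison with backpropagation, (3) an average over batches, and (4) the effect of momentum.

\medskip
\textit{(1) (A recurrence for $\hat S_j'$ and $\hat H_j'$).}
Apply the product rule to (\ref{forward}) along $v_n$, divide by $\eps_n$, and take weak limits. This gives, almost everywhere,
\begin{equation}\label{recS}
\hat S_j'=\sum_{i<j}\big(\hat H_i'\,v_{(i,j)}+H_i(v)\,\xi'_{(i,j)}\big).
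\end{equation}
We claim that, along a further subsequence,
\begin{equation}\label{recH}
\gamma_{j,n}(t)\circ\hat S_j'(t)\to\hat H_j'(t)\qquad\text{for almost every }t .
\end{equation}
Fix one sample and one node, and drop their indices. Let $Z_n=S(v_n)$ be the unscaled node input, which converges uniformly to $Z=S(v)$. We may assume that for every break point $z$,
\[
\frac{z-Z_n(0)}{\eps_n}\to\hat z\in[-\infty,\infty].
\]

Consider first the times at which $\hat S(t)$ equals one of the finitely many values $\hat z$. A Lipschitz function has derivative zero almost everywhere on each level set, so $\hat S'=0$ at almost all such times. The activation is locally Lipschitz, so
\[
|\hat H(t_1)-\hat H(t)|\le C|\hat S(t_1)-\hat S(t)|\qquad\text{for all }t,t_1 .
\]
Hence $\hat H'=0$ wherever $\hat S'=0$, and both sides of (\ref{recH}) vanish.

The remaining times form a countable union of compact intervals on which $\hat S$ avoids every $\hat z$. On such an interval, for large $n$, each $Z_n-z$ has the constant sign of $\hat S-\hat z$. So $Z_n$ stays in one open interval between break points, the same for all large $n$. There the activation agrees with some $\tilde g\in C^1(\R)$. At interior times $\gamma_n(t)\to\tilde g'(Z(t))$, while the identity $\hat H_n'=\tilde g'(Z_n)\hat S_n'$ has the weak limit $\hat H'=\tilde g'(Z)\hat S'$. This proves (\ref{recH}).

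\medskip
\textit{(2) (Comparison with backpropagation).}
Fix a time $t$ at which (\ref{recS}) and (\ref{recH}) hold for all $j$. Evaluate (\ref{formal}) in the direction $\xi'(t)$, with weights $v_n^k\to v(t)$ and slopes $\gamma_{j,n}(t)$. If $\delta H_i\to\hat H_i'(t)$ for $i<j$, then $\delta S_j\to\hat S_j'(t)$ by (\ref{recS}). Since the slopes are bounded, (\ref{recH}) then gives $\delta H_j\to\hat H_j'(t)$. Induction from $\delta H_0=\hat H_0'=0$ yields
\begin{equation}\label{compare}
A_n(t)\,\xi'(t)\to\hat H_L'(t)\qquad\text{for almost every }t,
\end{equation}
although $A_n(t)$ itself need not converge.

\medskip
\textit{(3) (Averaging).}
Each sample is used once in each epoch, and an epoch lasts a time $mh_n\to0$. Hence $mP_n\to I$ weak-$*$. Pass to a subsequence along which $mP_nA_n$ has a weak-$*$ limit $A$. Row $p$ of $mP_nA_n$ is $\omega_nA_n^p$, where $\omega_n(t)\in\{0,m\}$ and $\omega_n\to1$ weak-$*$.

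For a linear functional $\ell$, let $M_\ell(t)$ be its maximum on $\cA^p(v(t))$. By upper semicontinuity, $M_\ell$ is measurable, and the positive part of $\ell(A_n^p)-M_\ell$ tends to zero pointwise and boundedly. Multiplying by $\omega_n$ and taking weak limits gives $\ell(A^p)\le M_\ell$ almost everywhere. Using a countable dense set of functionals, we obtain $A^p(t)\in\cA^p(v(t))$ for each $p$. Thus $A(t)\in\cA(v(t))$ for almost every $t$.

Multiplying (\ref{compare}) by $mP_n$ and taking weak limits gives $A\xi'=\hat H_L'$. As a function of $y$, the error is $C^1$ with gradient $r$. Therefore $(\|\lambda_n\|^2/2)'=\langle\lambda_n,\hat H_{L,n}'\rangle$, and in the limit
\begin{equation}
\frac{d}{dt}\frac{\|\lambda\|^2}2=\langle\lambda,\hat H_L'\rangle=\langle A^T\lambda,\xi'\rangle .
\end{equation}
It remains to show that $\xi'=-A^T\lambda$.

\medskip
\textit{(4) (Momentum).}
The right derivative of $\xi_n$ at $t$ is $\Delta v_n^{k+1}/(h_n\eps_n)$. For $t\ge h_n$, rule (\ref{heavy}) reads
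\[
\xi_n'(t)-\beta\xi_n'(t-h_n)=-(1-\beta)\,(mP_nA_n)^T\lambda_n(kh_n),
\]
and its weak limit is $\xi'=-A^T\lambda$. Rule (\ref{adaptive}) with $s_n\to0$ reads $\xi_n'=-A_n^T\lambda_n(kh_n)+O(s_n)$, with the same limit.

The last case is rule (\ref{adaptive}) with $C^1$ activations and fixed $s\in[0,1]$. Here $\cA(v)$ is a single map depending continuously on $v$. So $q_n^k/\eps_n$ converges uniformly to the continuous function $Q=A^T\lambda$. Fix a block $b$ and a time $t\in(0,T)$. We show that $\xi_{n,b}'(t)\to-Q_b(t)$, omitting the index $n$ on the iterates. If $Q_b(t)=0$, this follows from $\|\Delta v_b^{k+1}\|\le h_n\|q_b^k\|$.

Suppose $Q_b(t)\ne0$. When $q_b^j\neq 0$, let $\alpha^j\in[0,\pi]$ be the angle between $\Delta v_b^j$ and $-q_b^j$, with $\alpha^j=\pi/2$ if $\Delta v_b^j=0$. When $q_b^j$ and $q_b^{j+1}$ are both nonzero,
\begin{equation}\label{angle}
\alpha^{j+1}\le\alpha^j/2+\angle(q_b^j,q_b^{j+1}).
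\end{equation}
Indeed, since $s\le1$, a nonzero $\Delta v_b^{j+1}$ makes an angle of at most $\alpha^j/2$ with $-q_b^j$. If $\Delta v_b^{j+1}=0$, then $s=1$ and $\alpha^j=\pi$, and (\ref{angle}) holds by our convention.

For fixed $i$, the vectors $q_b^{k-i}/\eps_n,\dots,q_b^k/\eps_n$ all tend to $Q_b(t)$. Hence (\ref{angle}) gives $\limsup_n\alpha^k\le2^{-i}\pi$, and since $i$ is arbitrary, $\alpha^k\to0$. Rule (\ref{adaptive}) now yields $\Delta v_b^{k+1}/(\eta_n\eps_n)\to-(1+s)Q_b(t)$. As $\kappa=1+s$, the proof is complete.
\end{proof}

We use this theorem twice, first with $\eps_n\to0$ and then with $\eps_n$ constant.

\begin{lemma}\label{local}
Let $v^*$ be a regular zero and let $0<c<\mu(v^*)^2$. There are $\delta,C>0$ such that every run for which $\eta$, $\|v^0-v^*\|$, and $\rho^0$ are at most $\delta$ satisfies $\rho^k\le Ce^{-chk}\rho^0$ for all $k$.
\end{lemma}

\begin{proof}
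Choose a finite $\mu$ with $\sqrt c<\mu\le\mu(v^*)$. Let $B$ be the closed unit ball about $v^*$, take $\Gamma$ from Lemma \ref{apriori}, and fix $T$ so that
\begin{equation}\label{Tchoice}
(1+\Gamma)e^{-\mu^2T}<e^{-cT}.
\end{equation}
By (\ref{growth}) and induction on $k$, there are $M,\delta_1>0$ such that if $\eta$, $\|v^0-v^*\|$, and $\rho^0$ are at most $\delta_1$, then
\begin{equation}\label{stage}
v^k\in B,\qquad\rho^k+\|v^k-v^0\|\le M\rho^0\qquad\text{for }k\le\lceil(T+1)/h\rceil .
\end{equation}
Put $K=\lceil T/h\rceil$. We claim that after decreasing $\delta_1$ we also have
\begin{equation}\label{contract}
\rho^K\le e^{-chK}\rho^0 .
\end{equation}

If not, there are runs violating (\ref{contract}) with $\eta_n\to0$, $v_n^0\to v^*$, and $\eps_n:=\rho_n^0\to0$. Here $\eps_n>0$, since a run with $\rho^0=0$ is constant. Apply Theorem \ref{rescale} on $[0,T+1]$. By (\ref{stage}), $v(t)\equiv v^*$. We have $\lambda(t)\in\cC$ and $\|\lambda(0)\|\le1$. An entry with $y(v^*)\ne d$ belongs to a one-sided target which is strictly satisfied at $v^*$, so its residual vanishes near $v^*$. Thus $\lambda(t)\circ(y(v^*)-d)=0$.

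Now (\ref{mudef}) and (\ref{limit}) give $\|\xi'\|\ge\mu\|\lambda\|$, and hence $\|\lambda(T)\|\le e^{-\mu^2T}$. For each fixed $i\ge0$ we have $\|r_n^{K_n-i}\|/\eps_n\to\|\lambda(T)\|$. Dominated convergence in (\ref{memory}) therefore yields
\[
\limsup_n\rho_n^{K_n}/\eps_n\le(1+\Gamma)e^{-\mu^2T}.
\]
Since $h_nK_n\to T$, this and (\ref{Tchoice}) contradict the choice of the runs. So (\ref{contract}) holds.

Choose $\delta$ with $\delta+M\delta/(1-e^{-cT})\le\delta_1$, and apply (\ref{stage}) and (\ref{contract}) to the tails beginning at $0,K,2K,\dots$. By induction, $\rho^{iK}\le e^{-chiK}\rho^0$ and
\[
\|v^{iK}-v^*\|\le\delta+M\delta\sum_{j<i}e^{-cjT}\le\delta_1,
\]
so each tail meets the hypotheses. Between multiples of $K$ we use (\ref{stage}).
\end{proof}

\begin{lemma}\label{follow}
Consider runs with $\eta_n\to0$, $\Delta v_n^0=0$, and $v_n^0$ bounded. A subsequence of the curves $v_n$ converges locally uniformly to a flow line $v$. Suppose that $v$ is bounded and has a regular zero $v^*$ as a cluster point, and let $0<c<\mu(v^*)^2$. Then there is $C$ such that $\rho_n^k\le Ce^{-ch_nk}$ for all $k$ and all large $n$ in the subsequence.
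\end{lemma}

\begin{proof}
Take $\eps_n$ equal to a constant larger than every $\|r_n^0\|$. Then (\ref{limit}) becomes (\ref{flow}), which by the Cauchy--Schwarz inequality implies
\[
\|v(t)-v(0)\|^2\le tE(v(0)).
\]
We must check that the runs are bounded on bounded time intervals. Fix $T$ and $R>1+\sup_n\big(\|v_n^0\|+\sqrt{TE(v_n^0)}\big)$. Suppose that along a subsequence $\|v_n(t)\|$ first reaches $R$ at times $T_n\le T$, with $T_n\to T_*$. By (\ref{growth}), $v_n$ is $C$-Lipschitz on $[0,T_n]$, so $T_*>0$. Choose $T'\in(0,T_*)$ with $C(T_*-T')<1$. Theorem \ref{rescale} on $[0,T']$ gives, along a further subsequence, $\limsup\|v_n(T_n)\|\le\|v(T')\|+1<R$, a contradiction. The theorem thus applies on every bounded interval, and a diagonal argument gives the flow line.

Now let $B$ be the ball of radius $1+\sup_t\|v(t)\|$ about the origin, and take $\delta$ from Lemma \ref{local}. For fixed $t$ and large $n$, the run stays in $B$ up to iteration $k_n=\lfloor t/h_n\rfloor$. By (\ref{rest}), $\limsup_n\rho_n^{k_n}\le C\|r(v(t))\|$, with $C$ independent of $t$. Choose $t$ so that this bound and $\|v(t)-v^*\|$ are less than $\delta$. Lemma \ref{local} then applies to the tail beginning at $k_n$. For $k\le k_n$, the numbers $\rho_n^k$ are bounded by (\ref{rest}), and $h_nk\le t$.
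\end{proof}

\subsection{Proof of convergence for arbitrary inputs}

\begin{proof}[Proof of Theorem \ref{general}]
(1) For smooth networks, this use of Sard's theorem appears in \cite{cooper}. A \emph{pattern} specifies, for each sample and each node, either a break point or an open interval between break points for the node input. There are finitely many patterns. To each we associate a smooth network, as follows. Where an interval is specified, the activation is replaced by a fixed $C^\infty$ function agreeing with it on that interval. Where a break point is specified, it is replaced by its constant value at that point. Let $\tilde y(v)$ be the output of this network. For each sample--node pair $\nu$ with a specified break point, let $z_\nu(v)$ be the node input in this network minus the break point.

For a subset $\mathcal N$ of these pairs, the set
\[
\mathcal M=\{v:\ z_\nu(v)=0\text{ for }\nu\in\mathcal N,\ \text{and }(\nabla z_\nu(v))_{\nu\in\mathcal N}\text{ are independent}\}
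\]
is a $C^\infty$ manifold. For a nonempty set $I$ of output entries, Sard's theorem shows that the critical values of $\tilde y_I:\mathcal M\to\R^I$ form a null set. There are finitely many choices of pattern, $\mathcal N$, and $I$. So for almost every $d$, the vector $d_I$ is not a critical value for any of them.

Fix such a $d$, let $v^*$ be a zero, and take the pattern of $v^*$. The two networks have the same node values at $v^*$. Let $\mathcal N$ index a maximal independent family among the $\nabla z_\nu(v^*)$. Then $v^*\in\mathcal M$, and a tangent vector $\xi$ to $\mathcal M$ at $v^*$ is orthogonal to \emph{every} $\nabla z_\nu(v^*)$.

By induction on the layer, the quantities $\delta S_j$ and $\delta H_j$ of (\ref{formal}) equal the derivatives in the direction $\xi$ of the corresponding quantities in the smooth network. The only case to check is an entry at a break point. There $\delta S_j=\langle\nabla z_\nu,\xi\rangle=0$, so $\delta H_j=0$ for every slope. Hence $A\xi=D\tilde y(v^*)\xi$ for all $A\in\cA(v^*)$.

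Let $I$ be the set of entries at which $y(v^*)=d$. If $v^*$ were not regular, there would be $A\in\cA(v^*)$ and a nonzero $\lambda$ supported on $I$ with $A^T\lambda=0$. Then $\langle\lambda,D\tilde y(v^*)\xi\rangle=0$ for all tangent $\xi$. This would make $d_I=\tilde y_I(v^*)$ a critical value, a contradiction.

(2) The zeros with $\|v\|\le R$ form a compact set. Cover it by finitely many of the open $\delta$-balls from Lemma \ref{local}, and let $c$ be the least of the corresponding exponents. On the rest of $\{\|v\|\le R\}$ the error is bounded away from zero. So for small $\eps$, the point $v^{k_0}$ lies in one of these balls. By (\ref{rest}), $\rho^{k_0}\le C(\sqrt{2\eps}+\eta)$. For small $\eps$ and $\eta_0$, Lemma \ref{local} applies to the tail beginning at $k_0$.

(3) If the claim fails, then for each $n$ there is a run with $\eta_n\le1/n$, $v_n^0\in\cK$, and $\Delta v_n^0=0$, such that $\rho_n^k>ne^{-h_nk/n}$ for some $k$. This contradicts Lemma \ref{follow}.
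\end{proof}

\begin{proof}[Proof of Corollary \ref{criterion}]
We use the length estimate of Polyak \cite{polyak}. Along a flow line, as long as $\|v'\|\ge\mu\|r\|$ and $r\ne0$,
\begin{equation}\label{length}
\frac{d}{dt}\|r\|=-\frac{\|v'\|^2}{\|r\|}\le-\mu\|v'\|\le-\mu^2\|r\| .
\end{equation}
Once $r=0$, the flow line is constant. A flow line from $v^0$ therefore has length at most $\|r(v^0)\|/\mu<R$ while it is in $B$. So it never leaves $B$, and it converges to a zero there. Now apply part (3) of Theorem \ref{general}.
\end{proof}

\subsection{Proof of convergence from all initial weights}

\begin{proof}[Proof of Theorem \ref{global}]
For $A\in\cA(v)$, (\ref{formal}) shows that the part of $A^T\lambda$ belonging to $v_{(i,L)}$ is $H_i^T(\gamma\circ\lambda)$, restricted to the edges present. Here $\gamma$ is a matrix of slopes of $f$ at $S_L$. This form is preserved under convex combinations, since the slopes at a point form an interval. If $\lambda\in\cC$, then $\gamma\circ\lambda\in\cC$, and the part with $i=0$ gives
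\begin{equation}\label{lower}
\|A^T\lambda\|\ge\sigma\|\gamma\circ\lambda\| .
\end{equation}
In particular, every zero is regular, with $\mu\ge\sigma\gamma_*$. Away from the zeros, $\gamma$ could become small through saturation of $f$. We rule this out along flow lines by comparing the output layer with a linear predictor, an idea used for the average error in \cite{shamir}.

\medskip
\textit{(1) (The weights into the output layer are bounded).}
Let $\cC^\circ=\{w:\langle w,\lambda\rangle\le0\text{ for all }\lambda\in\cC\}$. The convex cone
\[
\{Xu-w:\ u\in\R^{l_0\times l_L},\ w\in\cC^\circ\}
\]
is all of $\R^{J\times l_L}$. Otherwise some $\lambda\ne0$ would have nonnegative inner product with all its elements. That would give $X^T\lambda=0$ and $\lambda\in\cC^{\circ\circ}=\cC$, contrary to $\sigma>0$. We may thus write $f^{-1}(d)=Xu-w$ with $w\in\cC^\circ$.

Let $W=(v_{(0,L)},\dots,v_{(L-1,L)})$ and $W^*=(u,0,\dots,0)$. Along a flow line,
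\begin{align*}
\frac{d}{dt}\frac{\|W-W^*\|^2}2&=-\langle S_L-Xu,\gamma\circ r\rangle\\
&=-\langle S_L-f^{-1}(d),\gamma\circ r\rangle+\langle w,\gamma\circ r\rangle\le0 .
\end{align*}
We used that a nonzero entry of $r$ has the sign of the same entry of $S_L-f^{-1}(d)$, and that $\gamma\circ r\in\cC$. So $W$ is bounded.

\medskip
\textit{(2) (The output does not saturate).}
We show that the entries of $S_L$ at which $r\ne0$ stay in a bounded set. If $g$ is bounded, this follows from step (1). If $f(\R)=\R$, then $f$ is a homeomorphism of $\R$, and it follows from $|f(S_L)-d|\le\|r(v(0))\|$ at those entries.

If $g$ is positively homogeneous, we use the conservation law of \cite{duhulee}. Fix a hidden node, with incoming weights $v_{\rm in}$ and outgoing weights $v_{\rm out}$. Let $\xi$ equal $v_{\rm in}$ on the incoming edges, $-v_{\rm out}$ on the outgoing edges, and zero elsewhere. Every slope $\gamma$ of $g$ at $t$ satisfies $\gamma t=g(t)$. So in (\ref{formal}) this node has $\delta S=S$ and $\delta H=H$, and its two contributions to each later node cancel. Thus $A\xi=0$ for all $A\in\cA(v)$. It follows that $\langle v',\xi\rangle=0$, which says that $\|v_{\rm in}\|^2-\|v_{\rm out}\|^2$ is constant. Starting from step (1) and moving backward through the layers, we find that all weights are bounded. Hence $S_L$ is bounded.

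\medskip
\textit{(3) (Conclusion).}
The slopes of $f$ have a positive lower bound on bounded sets. By step (2) and (\ref{lower}), each flow line satisfies $\|v'\|\ge\mu\|r\|$ for some $\mu>0$. By (\ref{length}) it has finite length and converges to a zero $v^*$, and $c<\mu(v^*)^2$. If the theorem failed, there would be runs with $\eta_n\le1/n$, $v_n^0\in\cK$, and $\Delta v_n^0=0$, such that $\rho_n^k>ne^{-ch_nk}$ for some $k$. This contradicts Lemma \ref{follow}.
\end{proof}

\subsection{Proof of convergence for smooth activations}

\begin{proof}[Proof of Theorem \ref{smooth}]
The set $\Omega=\{v:\|v_{(i,j)}\|\le R\text{ for }1\le i<j\le L\}$ is convex. Since $H_0$ is constant, the weights $v_{(0,j)}$ never appear as factors when (\ref{forward}) is differentiated. By induction on $j$, each $H_j$ and its first two derivatives are bounded on $\Omega$. So $\nabla E$ is $\Lambda$-Lipschitz on $\Omega$ for some $\Lambda>0$. Write $E^k=E(v^k)$ and $\ell_k=\|\Delta v^k\|$.

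By (\ref{adaptive}), $\|\Delta v_b^{k+1}+\eta q_b^k\|\le s\eta\|q_b^k\|$, and so $\|\Delta v_b^{k+1}\|\le(1+s)\eta\|q_b^k\|$. Squaring the first inequality and using the second gives
\begin{equation}\label{blockdescent}
2\eta\langle q_b^k,\Delta v_b^{k+1}\rangle\le-\|\Delta v_b^{k+1}\|^2-(1-s^2)\eta^2\|q_b^k\|^2\le-\frac{2}{1+s}\|\Delta v_b^{k+1}\|^2 .
\end{equation}
Summing over blocks and using Taylor's formula, we obtain
\begin{equation}\label{descent}
E^k-E^{k+1}\ge\Big(\frac1{(1+s)\eta}-\frac\Lambda2\Big)\ell_{k+1}^2 .
\end{equation}
The coefficient is positive by (\ref{steprange}). Thus $E^k$ is nonincreasing and $\sum\ell_k^2<\infty$.

When $s=1$ a step may vanish although the gradient does not, so we bound $q^k$ by two consecutive steps. Suppose $\Delta v_b^k\ne0$, and let $u$ be its direction. By (\ref{blockdescent}), $\langle u,q_b^{k-1}\rangle\le0$, so $\langle u,q_b^k\rangle\le\|q_b^k-q_b^{k-1}\|$. Taking the component of (\ref{adaptive}) along $-q_b^k$ gives
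\[
\|\Delta v_b^{k+1}\|\ge\eta\|q_b^k\|-\eta\|q_b^k-q_b^{k-1}\|,
\]
which is also trivially true if $q_b^k=0$. If $\Delta v_b^k=0$, then $\|\Delta v_b^{k+1}\|=\eta\|q_b^k\|$. Combining the blocks,
\begin{equation}\label{relative}
\|q^k\|\le\ell_{k+1}/\eta+\Lambda\ell_k .
\end{equation}
Hence $\sum\|q^k\|^2<\infty$, and every cluster point $v^*$ is stationary. If $v^k\not\to v^*$, then since $\ell_k\to0$, every small sphere about $v^*$ contains a cluster point. This is impossible when $v^*$ is an isolated stationary point.

For analytic activations we follow the argument of \cite{absil}, in the two-step form of \cite{ochs}. We may assume that $E^k>E(v^*)$ for all $k$, since otherwise the weights are eventually constant by (\ref{descent}). Let $U$ be a ball about $v^*$ on which Lemma \ref{loj} holds, and put $\phi_k=(E^k-E(v^*))^{1-\theta}$. If $v^k\in U$, then concavity, (\ref{descent}), and (\ref{relative}) give
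\[
C(\phi_k-\phi_{k+1})\ge\frac{4\ell_{k+1}^2}{\ell_{k+1}+\ell_k}\ge3\ell_{k+1}-\ell_k .
\]
So if $v^{k_0},\dots,v^k\in U$, then
\[
2\sum_{j=k_0+1}^{k+1}\ell_j\le\ell_{k_0}+C\phi_{k_0}.
\]
Choose $k_0$ so that $\|v^{k_0}-v^*\|+\ell_{k_0}+C\phi_{k_0}$ is less than the radius of $U$. By induction the weights remain in $U$. Thus $\sum\ell_j<\infty$ and $v^k\to v^*$.
\end{proof}

\section{Conclusion}

Near a regular point of zero error, backpropagation with momentum and a small constant learning rate converges geometrically on any DAG, even when the activation has corners. For piecewise smooth activations and almost all targets, every point of zero error is regular. With a skip connection from input to output and independent or separable inputs, convergence holds from every initialization, and boundedness of the weights becomes a conclusion. Two questions are left open: how to bound $\eta_0$ explicitly, and which momentum parameters $s$ are admissible in the adaptive rule when the activation has corners.

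\end{document}
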